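\documentclass[10pt,journal,letterpaper,compsoc,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Beating the Optimal Linear Price with Two or More Users and No Prior: Stein's Paradox for a Cognitive Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cognitive operator acquires spectrum through uncertain sensing and through leasing, and resells it to $n$ users. Duan, Huang, and Shou found the operator's best linear price and left open the case of privately informed users. We study that case for an operator who can commit to a mechanism and knows the rate function, but has no prior on the users' wireless characteristics. Profit is averaged over the sensing outcome only. The linear price has the best worst-case profit per unit of market size, and with one user it cannot be improved. With two or more users, however, a dominant-strategy mechanism earns \emph{strictly more at every profile of characteristics}. In the high SNR model, the largest gain that can be guaranteed is a fraction $(1+o(1))\pi^2/(2\ln^2 n)$ of the linear-price profit from all users but the largest. In that model, one mechanism attains this gain and is also asymptotically Bayesian optimal for every i.i.d.\ prior with finite mean. The order $1/\ln^2 n$ persists for the exact Shannon rate. It also holds for any regular demand curve with privately known scale and constant unit cost, where the sharp constant is $\pi^2/2$ times the cost pass-through rate.
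\end{abstract}

\begin{IEEEkeywords}
Cognitive radio, spectrum pricing, incomplete information, prior-free mechanism design, nonlinear pricing, Stein's paradox.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{cognitive} operator has two sources of bandwidth. Sensing is cheap but has a random yield, while leasing is reliable but expensive. Duan, Huang, and Shou \cite{DHS} determined how to combine them when bandwidth is resold at a single price per unit. Each user $i$ is described by a wireless characteristic $g_i$, proportional to its transmission power and channel gain. The optimal price does not depend on these numbers, and the expected profit is $\rho G$, where $G=\sum_i g_i$ and $\rho$ depends only on the supply side.

In the high SNR model, this price collects only a fraction $1/e$ of the available surplus. To collect more, the operator must screen users whose characteristics it cannot observe. This is the first of the challenging problems listed at the end of \cite{DHS}. Classical screening theory tailors a tariff to a prior distribution of the $g_i$. But channel gains range over many orders of magnitude, and a tariff designed for the wrong prior can earn much less than the linear price.

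We therefore ask whether an operator with no prior can earn more than the linear price without ever earning less. With one user it cannot. One would expect the same answer with several users, since they do not interfere, costs scale linearly, and their characteristics need not be related. Yet the answer changes as soon as there are two. This is a pricing counterpart of Stein's paradox \cite{Stein,JS}, in which an estimator that cannot be improved in one problem can be improved everywhere when several unrelated problems are treated together.

The results below hold for every distribution of the sensing yield. They assume that the operator can commit to a mechanism and knows the rate function. Profits and payoffs are expectations over the sensing outcome, and $g_{\max}=\max_i g_i$.

\begin{itemize}
\item \emph{A Stein phenomenon}: No truthful mechanism guarantees a larger multiple of $G$ than the linear price. With one user, no other outcome matches this guarantee. With $n\ge2$ users, an explicit truthful mechanism earns strictly more at every profile (Theorems \ref{thm:one}, \ref{thm:stein}, and \ref{thm:robust}).

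\item \emph{The optimal guaranteed gain}: Let $\Gamma_n$ be the supremum of the numbers $\gamma$ such that some truthful mechanism always earns at least $\rho[G+\gamma(G-g_{\max})]$. In the high SNR model (Theorem \ref{thm:sharp}),
\[
\Gamma_n=(1+o(1))\frac{\pi^2}{2\ln^2 n}.
\]

\item \emph{Learning without risk}: In the high SNR model, one mechanism attains this asymptotic guarantee and also earns a $1-o(1)$ fraction of the Bayesian optimal profit for every fixed i.i.d.\ prior with finite mean (Theorem \ref{thm:learn}). In large markets the operator does not have to choose between robustness and optimal screening.

\item \emph{General demand}: For the exact Shannon rate, $\Gamma_n=\Theta(1/\ln^2n)$. For a regular demand curve and a constant unit cost, $\Gamma_n\sim\tau\pi^2/(2\ln^2n)$, where $\tau$ is the monopoly pass-through rate (Theorem \ref{thm:robust}).

\item \emph{Impact on users}: In the high SNR model, the outcome of \cite{DHS} is, up to a null set of profiles, the only truthful outcome that always gives both the operator and the users as a group at least their linear-price payoffs (Theorem \ref{thm:users}).
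\end{itemize}

Section \ref{sec:model} sets up the model. Section \ref{sec:main} constructs the mechanisms for the high SNR model. Section \ref{sec:summary} compares them and treats other rate functions. Section \ref{sec:users} turns to the users, and Section \ref{sec:conclusion} lists open questions. The longer proofs are in the appendices.

\subsection{Related Work}

Screening with a known prior goes back to \cite{MussaRosen,Myerson,MaskinRiley}. Network and spectrum pricing with private user types is studied in \cite{ShenBasar,LiHuang,ShengLiu}, where the seller uses information about the population of types.

The closest work is that of Bergemann, Heumann, and Morris. For constant-elasticity demand, they show that a linear price gives the best guaranteed share of the surplus, with a Pareto prior as the worst case \cite[Theorem 3]{BHM1}. For procurement from one supplier with power utility and linear cost, they also show that the rule attaining the best guarantee is unique \cite[Proposition 2]{BHM2}. Theorem \ref{thm:one} is the counterpart of these results in our model, and the Pareto argument is theirs. Our contribution starts after that point. Theorem \ref{thm:robust} includes constant-elasticity demand, so the linear price of \cite{BHM1} is strictly dominated once there are two buyers.

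Undominated mechanisms are studied for auctions in \cite{BLW}, for regulation in \cite{MP}, and as a refinement of worst-case optimality in \cite{Kambhampati}. Pricing each buyer from the reports of the others is standard in prior-free design \cite{GHKSW,Segal,BBHM,CGL}. That literature approximates a benchmark up to a constant factor or a vanishing loss. Here no loss at all is allowed relative to the linear price, at any profile. We are not aware of an earlier result that dominates linear pricing in this sense or determines the optimal gain.

We use several known techniques. The learning step combines unit-by-unit pricing \cite{Wilson} with the exponential weights of \cite{MT}. The trigonometric prior in our upper bound is modeled on the least favorable prior for a bounded normal mean \cite{Bickel}. The proof of Theorem \ref{thm:users} adapts the limiting Bayes method of \cite{Blyth}.

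\section{Network Model}\label{sec:model}

\subsection{Background on Sensing and Leasing}

We use the supply model of \cite{DHS}. The operator senses a bandwidth $B_s$ at unit cost $C_s>0$ and finds a fraction $\alpha\in[0,1]$ of it available. It then leases a bandwidth $B_l$ at unit cost $C_l>0$. The distribution of $\alpha$ is known and arbitrary, and $\alpha$ is independent of everything determined before sensing.

User $i$ values a bandwidth $w$ at the rate $g_if(w/g_i)$, where $g_i\in(0,\infty)$ and
\[
f(x)=x\ln(1/x)\quad\text{(high SNR)}\qquad\text{or}\qquad f(x)=x\ln(1+1/x)\quad\text{(general SNR)}.
\]
Its payoff is this rate minus its payment.

\subsection{Notations and Assumptions}

Let $r(x)=xf'(x)$ and $s(x)=f(x)-r(x)$, with $f(0)=r(0)=s(0)=0$. At the unit price $f'(x)$, user $i$ buys $g_ix$, pays $g_ir(x)$, and keeps the payoff $g_is(x)$. Table \ref{tab:notation} collects the main symbols. We write $z_+=\max(z,0)$, and $\pi$ always denotes the circle constant.

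\begin{table}[h]
\centering\caption{Key Notations}\label{tab:notation}
\begin{tabular}{|c|l|}\hline
Symbol & Meaning\\\hline\hline
$\bg=(g_1,\dots,g_n)$ & Profile of private characteristics\\\hline
$G$, $g_{\max}$ & Their sum and their maximum\\\hline
$x^*$, $\rho$ & Bandwidth and expected profit per unit of $G$ under the linear price\\\hline
$\lambda$ & Shadow cost of bandwidth, a function of $\alpha$\\\hline
$\rho q_i$, $\rho U_i$ & User $i$'s expected bandwidth and payoff (high SNR)\\\hline
$R(\bg)$ & Operator's expected profit\\\hline
$\Gamma_n$ & Optimal guaranteed gain\\\hline
\end{tabular}
\end{table}

In a \emph{mechanism}, the users first report their characteristics. The operator then chooses $B_s$, observes $\alpha$, and chooses $B_l$, payments, and allocations $w_i\ge0$ with $\sum_iw_i\le B_s\alpha+B_l$. It commits to these rules in advance and may randomize. All rules are measurable, and bandwidths, rates, and payments have finite expectations.

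A mechanism is \emph{truthful} if, whatever the others report, a true report maximizes a user's expected payoff and makes it nonnegative. We write $R(\bg)$ for the expected profit under true reports. This expectation does not average over $\bg$.

\subsection{The Linear-Price Baseline}

After division by $G$, the operator's problem in \cite{DHS} is
\begin{equation}\label{eq:base}
\rho=\max_{b\ge0}\Big\{-C_sb+\E\max_{x\ge0}\big[r(x)-C_l(x-b\alpha)_+\big]\Big\}.
\end{equation}
For both rate functions, $r'$ decreases strictly from $+\infty$ to $0$ on an interval $(0,x_0]$ and is negative afterwards. In the high SNR model this follows from $r'(x)=-2-\ln x$. In the general SNR model it follows from $r''(x)=(x-1)/(x(1+x)^3)$ and $r'(\infty)=0$, which also give $x_0<1$.

Define $x_l\in(0,x_0)$ by $r'(x_l)=C_l$, and fix an optimal $b$. The inner maximizer in (\ref{eq:base}) is
\[
x^*=\min\{\max\{b\alpha,x_l\},x_0\}.
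\]
The \emph{baseline} senses $bG$, leases $(x_l-b\alpha)_+G$, and sells $g_ix^*$ to user $i$ at the unit price $f'(x^*)$. It earns $\rho G$. It is truthful because each user receives its demand at a price that no report affects.

\begin{lemma}\label{lem:cost}
Let $\lambda=r'(x^*)\in[0,C_l]$. Every mechanism has expected cost at least $\E[\lambda\sum_iw_i]$. For every constant $Q\ge0$, the bandwidth $Qx^*$ can be supplied at expected cost exactly $Q\,\E[\lambda x^*]$.
\end{lemma}

\begin{IEEEproof}
The inner maximum in (\ref{eq:base}) is continuously differentiable in $b\alpha$, with derivative $\lambda$. Hence $\E[\alpha\lambda]\le C_s$, with equality if $b>0$. Multiplying $\sum_iw_i\le B_s\alpha+B_l$ by $\lambda$ and taking expectations proves the first claim. For the second, sense $bQ$, lease $(x_l-b\alpha)_+Q$, and use the identity $\lambda x^*=\lambda b\alpha+C_l(x_l-b\alpha)_+$.
\end{IEEEproof}

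\section{Prior-Free Pricing in the High SNR Model}\label{sec:main}

In the high SNR model, $s(x)=x$ and $x^*=e^{-2-\lambda}$. Therefore $\rho=\E[r(x^*)-\lambda x^*]=\E x^*$, and the baseline gives user $i$ the expected payoff $\rho g_i$.

\subsection{Separating Investment from Screening}

Define
\[
W(q,g)=q\Big(2+\ln\frac gq\Big),\qquad K(\xi)=\xi\ln\xi-\xi+1.
\]
The function $W$ is concave in $q$, with maximum $eg$. The function $K$ is nonnegative and vanishes only at $1$. We will use
\begin{gather}
\tfrac12(1-\xi)^2\le K(\xi)\le(1-\xi)^2\qquad(0\le\xi\le1),\label{eq:K}\\
W(g\xi,g)-U-g=(g\xi-U)-gK(\xi).\label{eq:excess}
\end{gather}
Call nonnegative functions $q_i(\bg),U_i(\bg)$ \emph{feasible} if $q_i$ is nondecreasing in $g_i$ and
\begin{equation}\label{eq:env}
U_i(g',\bg_{-i})-U_i(g,\bg_{-i})=\int_g^{g'}q_i(z,\bg_{-i})\frac{dz}z .
\end{equation}

\begin{lemma}\label{lem:reduce}
In any mechanism, let $\rho q_i$ and $\rho U_i$ be user $i$'s expected bandwidth and payoff. Then
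\begin{equation}\label{eq:profit}
R(\bg)\le\rho\sum_i\big[W(q_i,g_i)-U_i\big],
\end{equation}
and equality requires $w_i=q_ix^*$ almost surely. If the mechanism is truthful, then $(q_i,U_i)$ is feasible. Conversely, every feasible family comes from a deterministic truthful mechanism with equality in (\ref{eq:profit}).
\end{lemma}

\begin{IEEEproof}
Since $\lambda=-2-\ln x^*$, the log-sum inequality gives
\[
\E\Big[w_i\ln\frac{g_i}{w_i}-\lambda w_i\Big]=\E\Big[w_i\Big(2+\ln\frac{g_ix^*}{w_i}\Big)\Big]\le\rho W(q_i,g_i),
\]
with equality only for $w_i=q_ix^*$. Lemma \ref{lem:cost} now gives (\ref{eq:profit}).

A user with characteristic $g'$ who reports $g_i$ obtains $\rho[U_i+q_i\ln(g'/g_i)]$. So truthfulness means that $U_i$ is a nonnegative convex function of $\ln g_i$ with subgradient $q_i$, which is feasibility. For the converse, allocate $w_i=q_ix^*$, charge $w_i\ln(g_i/w_i)-U_ix^*$, and invest as in Lemma \ref{lem:cost}.
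\end{IEEEproof}

In particular, the largest total surplus is $e\rho G$.

\subsection{Worst-Case Optimality of the Linear Price}

Upper bounds on guarantees come from the usual virtual surplus calculation \cite{Myerson}.

\begin{lemma}\label{lem:virtual}
Let $\theta_i=\ln g_i$ be i.i.d.\ on $[0,\infty)$, with survival function $S$, positive density $\varphi$, and $\E g_i<\infty$. Put $\mu=1-S/\varphi$. Then every truthful mechanism has $\E R\le\rho n\,\E[g_1e^{\mu(\theta_1)}]$.
\end{lemma}

\begin{IEEEproof}
By (\ref{eq:env}), $U_i\ge\int_0^{\theta_i}q_i\,d\theta$. Tonelli's theorem gives $\E U_i\ge\E[(1-\mu(\theta_i))q_i]$. Now use (\ref{eq:profit}) and $\max_q[W(q,g)-(1-\mu)q]=ge^\mu$.
\end{IEEEproof}

\begin{theorem}\label{thm:one}
In the high SNR model:
\begin{enumerate}
\item[(i)] For any $n$ and any $\rho'>\rho$, no truthful mechanism has $R(\bg)\ge\rho'G$ for all $\bg$.
\item[(ii)] For $n=1$, a truthful mechanism with $R(g)\ge\rho g$ for all $g$ has the baseline allocation and expected payoff at every $g$.
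\end{enumerate}
\end{theorem}

\begin{IEEEproof}
For (i), take $S(\theta)=e^{-k\theta}$ with $k>1$. Lemma \ref{lem:virtual} gives $\E R\le\rho e^{1-1/k}\E G$. Let $k\downarrow1$.

For (ii), regard $u=U/g$ and $\xi=q/g$ as functions of $\theta=\ln g$. By (\ref{eq:env}), $u$ is locally absolutely continuous and $u'=\xi-u$ almost everywhere. By (\ref{eq:excess}) and (\ref{eq:profit}), the hypothesis gives $u'\ge K(\xi)\ge0$ and $0\le u\le e$. Thus $u$ is monotone and bounded, and $u'\to0$ along some sequences tending to $+\infty$ and to $-\infty$. Along both sequences $\xi\to1$, hence $u\to1$. It follows that $u\equiv1$. Then $q=g$ everywhere by monotonicity, and equality holds in (\ref{eq:profit}).
\end{IEEEproof}

\subsection{Strict Improvement with Two or More Users}

Let $H=(\sum_j1/g_j)^{-1}$. The \emph{harmonic mechanism} is
\[
U_i=g_i-H,\qquad q_i=g_i\big(1-H^2/g_i^2\big).
\]

\begin{theorem}\label{thm:stein}
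In the high SNR model with $n\ge2$, the harmonic mechanism is truthful and satisfies $R(\bg)>\rho[G+(n-2)H]$ at every profile.
\end{theorem}

\begin{IEEEproof}
The numbers $H/g_i$ lie in $(0,1)$ and sum to $1$, and $H/g_i$ decreases in $g_i$. Also $\partial H/\partial g_i=H^2/g_i^2$. Hence $(q_i,U_i)$ is feasible. By (\ref{eq:K}) and (\ref{eq:excess}),
\[
\frac{R(\bg)}\rho-G\ge\sum_i\Big(H-\frac{H^2}{g_i}-\frac{H^4}{g_i^3}\Big)=H\Big(n-1-\sum_i\frac{H^3}{g_i^3}\Big)>(n-2)H.
\]
\end{IEEEproof}

For two equal users, this mechanism earns about $21.6\%$ more than the baseline. It reduces the allocations of relatively weak users, which lets it charge stronger users more. A single user offers no scale against which to call a report weak. A second user supplies that scale, and the gain on the stronger user covers the loss on the weaker one.

\subsection{The Optimal Guaranteed Gain}\label{sec:anchor}

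Theorem \ref{thm:one} rules out a guaranteed gain proportional to $G$. As is usual in prior-free design \cite{GHKSW}, we discount the largest user, but only in the gain:
\[
\Gamma_n=\sup\big\{\gamma:\ \text{some truthful mechanism has }R(\bg)\ge\rho[G+\gamma(G-g_{\max})]\text{ for all }\bg\big\}.
\]

Fix $n\ge2$ and $\beta\in(0,1/2]$. Define $\ell>0$, $\gamma$, and $L$ by
\begin{equation}\label{eq:param}
e^\ell=ne^{2/\beta}(1+\ell)^4,\qquad\gamma=\frac{\pi^2}{2\ell^2},\qquad L=\int_{2\gamma}^{\beta}\frac{dz}{\gamma+z^2/2}.
\end{equation}
The first equation has a unique positive root, and that root exceeds both $15$ and $2/\beta$. Hence $\gamma<1/40$ and $2\gamma<\beta$. For fixed $\beta$, we have $\ell=\ln n+4\ln\ln n+O(1)$.

Let $a$ be the continuous nonincreasing function with
\begin{equation}\label{eq:a}
a=\beta\ \text{ on }(-\infty,-L],\qquad a'=-\gamma-\frac{a^2}2\ \text{ on }[-L,0),\qquad a(t)=\frac{2\gamma}{1+t}\ \text{ on }[0,\infty).
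\end{equation}
The definition of $L$ makes the pieces meet. Derivatives of $a$ are right derivatives. Put $\xi=1-a-a'$. The \emph{anchored mechanism} compares each user with the largest of the others:
\[
t_i=\ln\frac{g_i}{\max_{j\ne i}g_j},\qquad U_i=g_i(1-a(t_i)),\qquad q_i=g_i\xi(t_i).
\]

\begin{theorem}\label{thm:sharp}
In the high SNR model, for every $n\ge2$ and $\beta\in(0,1/2]$, the anchored mechanism is truthful and satisfies
\[
R(\bg)\ge\rho[G+\gamma(G-g_{\max})],\qquad q_i,U_i\in[(1-\beta)g_i,\,g_i]
\]
at every profile. For fixed $\beta$ its gain is asymptotically optimal:
\[
\lim_{n\to\infty}\Gamma_n\ln^2n=\pi^2/2 .
\]
\end{theorem}

Appendix \ref{app:sharp} contains the proof. The middle piece of (\ref{eq:a}) earns an extra $\rho\gamma g_i$ from every other user within a factor $e^L$ of the largest. Users below that range cause a loss, but their total size is so small that the gain on the largest user pays for it.

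\subsection{Learning without Risk}\label{sec:learn}

On many profiles a much larger gain is possible. Let $\OPT(\bg)$ be the highest profit of an operator who knows $\bg$ but must offer all users one common menu of contracts. A contract specifies a possibly random bandwidth and payment. Each user selects a best contract or stays out, with ties broken in the operator's favor.

\begin{theorem}\label{thm:learn}
In the high SNR model, take $\beta=1/2$ in (\ref{eq:param}). For every $n\ge2$ there is a deterministic truthful mechanism, using no prior, with the following properties.
\begin{enumerate}
\item[(i)] At every profile, $R(\bg)\ge\rho[G+(1-1/\ell)\gamma(G-g_{\max})]$. Here $(1-1/\ell)\gamma=(1-o(1))\Gamma_n$.
\item[(ii)] At every profile, $R(\bg)\ge\OPT(\bg)-C\rho\sqrt{g_{\max}G}\,\ln^6n$, where $C$ is an absolute constant.
\item[(iii)] Let the $g_i$ be i.i.d.\ from any fixed distribution with finite mean. As $n\to\infty$, $\E R$ is a $1-o(1)$ fraction of the optimal expected profit over all Bayesian incentive compatible, interim individually rational mechanisms for that distribution.
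\end{enumerate}
\end{theorem}

We give the construction here and analyze it in Appendix \ref{app:learn}. Observe that
\[
W(q,g_i)=\int_0^qv_i(y)\,dy,\qquad v_i(y)=1+\ln(g_i/y).
\]
So $v_i(y)$ is user $i$'s value, net of cost, for the $y$-th unit. We choose a price $p_i(y)>0$ for each unit, using only the other users' reports.

Let $q_i^0$ be the allocation of the anchored mechanism, and let $z_i(y)=\min\{z:q_i^0(z,\bg_{-i})\ge y\}$. Theorem \ref{thm:sharp} gives $y\le z_i(y)\le2y$. The \emph{default price} is
\[
p_i^0(y)=1+\ln(z_i(y)/y)\in[1,2].
\]
Set
\[
P=1+\lceil\ln n\rceil,\qquad D=3+P^2+\ln(nP),\qquad m=(2eD\ell/\gamma)^2,\qquad N_i(y)=1+\#\{j\ne i:v_j(y)>0\}.
\]
There are two cases.
\begin{itemize}
\item \emph{Few potential buyers} ($N_i(y)<m$): let $p_i(y)=p_i^0(y)$.
\item \emph{Many potential buyers} ($N_i(y)\ge m$): let $p_i(y)$ take each value $p\in\{1/n,2/n,\dots,P\}$ with probability proportional to
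\[
\exp\Big(p\,\#\{j\ne i:v_j(y)\ge p\}\big/\sqrt{N_i(y)}\Big).
\]
\end{itemize}
The \emph{learning mechanism} averages over these prices:
\begin{equation}\label{eq:learn}
q_i=\int_0^\infty\Pr[v_i(y)\ge p_i(y)]\,dy,\qquad U_i=\int_0^\infty\E\big(v_i(y)-p_i(y)\big)_+\,dy .
\end{equation}

\section{Summary of the Mechanisms}\label{sec:summary}

Table \ref{tab:summary} compares the four mechanisms.

\begin{table}[h]
\centering\caption{Guarantees at Every Profile (High SNR, $n\ge2$)}\label{tab:summary}
\begin{tabular}{|l|l|l|}\hline
Mechanism & Profit divided by $\rho$ & User $i$'s payoff divided by $\rho$\\\hline\hline
Baseline & $G$ & $g_i$\\\hline
Harmonic & $>G+(n-2)H$ & $g_i-H$\\\hline
Anchored & $\ge G+\gamma(G-g_{\max})$ & $\ge(1-\beta)g_i$\\\hline
Learning & $\ge G+(1-1/\ell)\gamma(G-g_{\max})$, and Theorem \ref{thm:learn}(ii) & $\ge0$\\\hline
\end{tabular}
\end{table}

\begin{observation}
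All four mechanisms use the threshold investment policy of \cite{DHS}, with $G$ replaced by $\sum_iq_i$. The functions $q_i$ and $U_i$ do not depend on the costs or on the distribution of $\alpha$.
\end{observation}

\begin{observation}
With $n$ equal users, the ratio of the learning mechanism's profit to the baseline profit tends to $e$.
\end{observation}

Indeed, $\OPT=e\rho G$ on these profiles. The worst-case gain is far smaller. For $\beta=1/2$, the explicit guarantee $\gamma$ is about $1.9\%$ at $n=2$ and $0.9\%$ at $n=1000$. We do not claim that these finite-$n$ values are optimal.

\subsection{Robustness of the Results}

We now drop the high SNR approximation and consider two settings.
\begin{itemize}
\item \emph{General SNR}: $f(x)=x\ln(1+1/x)$, with the supply model of Section \ref{sec:model}.
\item \emph{Regular demand}: there is no sensing, so $\lambda=C_l$. The function $f$ is continuous, concave, and nondecreasing, with $f(0)=0$. It is $C^1$ on $(0,\infty)$, and $f'(\infty)<C_l$. The function $r(x)-C_lx$ has a unique maximizer $x^*>0$, near which $f$ is $C^3$, and $r''(x^*)<0$.
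\end{itemize}
The second setting is the textbook monopoly in which all buyers have the same demand curve up to a private scale. In both settings $\rho=\E[r(x^*)-\lambda x^*]>0$. Define the positive constants
\[
\tau_-=\frac{\big(\E[x^*s'(x^*)]\big)^2}{\rho\,\E[x^{*2}|r''(x^*)|]},\qquad\tau_+=\frac1\rho\,\E\frac{s'(x^*)^2}{|r''(x^*)|}.
\]

\begin{theorem}\label{thm:robust}
In both settings, the conclusions of Theorem \ref{thm:one} hold, $\Gamma_n>0$ for every $n\ge2$, and
\[
(\tau_--o(1))\frac{\pi^2}{2\ln^2n}\le\Gamma_n\le(\tau_++o(1))\frac{\pi^2}{2\ln^2n}.
\]
If $x^*$ is not random, then $\tau_-=\tau_+=\tau:=f''(x^*)/r''(x^*)$.
\end{theorem}

The proof is in Appendix \ref{app:robust}. The number $\tau$ is the derivative of the monopoly price with respect to the unit cost. For the exact Shannon rate it equals $(\mathtt{SNR}+1)/(\mathtt{SNR}-1)$, where $\mathtt{SNR}=1/x^*$. For constant-elasticity demand, $f(x)=x^\kappa$ with $0<\kappa<1$, it equals $1/\kappa$.

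\section{The Impact of Screening on Users}\label{sec:users}

By Theorem \ref{thm:sharp}, the operator can obtain the optimal asymptotic gain while leaving each user any fixed fraction $1-\beta<1$ of its baseline payoff. The next result shows that it cannot always leave the users their full payoff, even in aggregate.

\begin{theorem}\label{thm:users}
In the high SNR model, suppose that a truthful mechanism gives the operator at least $\rho G$ and the users in total at least $\rho G$ at every profile. Then its allocations and expected payoffs equal those of the baseline at Lebesgue-almost every profile.
\end{theorem}

\begin{IEEEproof}
Theorem \ref{thm:one} covers $n=1$, so let $n\ge2$. Put $\xi_i=q_i/g_i$ and $V_i=U_i-g_i$. By (\ref{eq:excess}) and (\ref{eq:profit}),
\begin{equation}\label{eq:both}
\sum_i\big[g_i(\xi_i-1-K(\xi_i))-V_i\big]\ge0,\qquad\sum_iV_i\ge0.
\end{equation}
Since $W(q,g)\le e^2g-q$ and the profit is nonnegative, $\sum_i(q_i+U_i)\le e^2G$. Hence every term in (\ref{eq:both}) is $O(G)$.

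Let $\theta_i=\ln g_i$ and $T=\sum_i\theta_i$. For $A>1$ and $\delta\in(0,1)$, use the weight
\[
\omega(T)=\frac{e^{-\delta T}}{1+e^T}\qquad\text{on }\Omega=[-A,\infty)^n.
\]
It satisfies $(1+\delta)\omega+\omega'\ge0$, $|\omega'|\le2\omega$, and $\int_\Omega\omega G\,d\theta=O(1/\delta)$ for fixed $A$ and $n$. So all integrals below converge absolutely.

Multiply the inequalities in (\ref{eq:both}) by $(1+\delta)\omega$ and $(1+\delta)\omega+\omega'$, respectively. Adding and integrating gives
\[
\sum_i\int_\Omega\big[(1+\delta)\omega g_i(\xi_i-1-K(\xi_i))+\omega'V_i\big]d\theta\ge0.
\]
Integrate the last term by parts in $\theta_i$. We have $\partial V_i/\partial\theta_i=g_i(\xi_i-1)$ almost everywhere, and $V_i\ge-e^{-A}$ on the face $\theta_i=-A$. Therefore
\[
\sum_i\int_\Omega\omega g_i\big[(1+\delta)K(\xi_i)-\delta(\xi_i-1)\big]d\theta\le ne^{-A}\int_{\Omega\cap\{\theta_1=-A\}}\omega\,d\theta_{-1}.
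\]
Since $\max_\xi[2\delta(\xi-1)-K(\xi)]=e^{2\delta}-1-2\delta$, the bracket is at least $K(\xi_i)/2-O(\delta^2)$. Let $\delta\downarrow0$, using Fatou's lemma on the left and dominated convergence on the right:
\[
\frac12\sum_i\int_\Omega\frac{g_iK(\xi_i)}{1+e^T}\,d\theta\le\frac{ne^{-A}}{(n-2)!}\int_0^\infty\frac{z^{n-2}\,dz}{1+e^{z-nA}}=O(A^{n-1}e^{-A}).
\]
Letting $A\to\infty$ gives $\xi_i=1$ almost everywhere.

For almost every $\bg_{-i}$, the function $V_i$ is then constant in $g_i$ and equals $U_i(0+,\bg_{-i})\ge0$. The first inequality in (\ref{eq:both}) forces $V_i=0$ almost everywhere. Thus (\ref{eq:profit}) is an equality almost everywhere, and $w_i=g_ix^*$.
\end{IEEEproof}

\section{Conclusions and Future Work}\label{sec:conclusion}

The linear price of \cite{DHS} is optimal in the worst case, but it is strictly dominated in every market with at least two users. The gain that can be guaranteed without a prior has order $1/\ln^2n$. In the high SNR model, securing the optimal gain costs nothing asymptotically under any i.i.d.\ prior with finite mean.

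Several questions remain open.
\begin{itemize}
\item \emph{Exact constants}: We have not determined $\Gamma_n$ for finite $n$. For the exact Shannon rate with random $x^*$, we have only placed the leading coefficient between $\tau_-$ and $\tau_+$.
\item \emph{Other rate functions}: Theorems \ref{thm:learn} and \ref{thm:users} are proved only for the high SNR model.
\item \emph{Collusion and false identities}: Our mechanisms price each user from the other users' reports. We have assumed that users act separately and that each has one identity.
\end{itemize}

\appendices

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

\subsection{The Anchored Mechanism}

Let $d(t)=-a'(t)-K(\xi(t))$. By (\ref{eq:excess}), $W(q_i,g_i)-U_i=g_i+g_id(t_i)$. We examine the three pieces of (\ref{eq:a}).

\begin{enumerate}
\item For $t<-L$, we have $\xi=1-\beta$. By (\ref{eq:K}), $d\ge-\beta^2\ge-1/4$.

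\item For $-L\le t<0$, we have $2\gamma\le a\le\beta$ and $\xi=1-a+a^2/2+\gamma$. Thus $\xi$ increases in $t$, and $e^{-a}\le\xi\le1$. Since $K$ decreases on $[0,1]$,
\[
K(\xi)\le K(e^{-a})=\int_0^aze^{-z}\,dz\le a^2/2.
\]
Hence $d\ge\gamma$.

\item For $t\ge0$, we have $\xi=1-2\gamma t/(1+t)^2$, so $\xi'\ge-2\gamma$. By (\ref{eq:K}),
\[
d(t)\ge\frac{2\gamma-4\gamma^2}{(1+t)^2}\ge\frac\gamma{(1+t)^2}.
\]
\end{enumerate}

So $1-\beta\le\xi\le1$ everywhere. The function $\xi$ is right-continuous, jumps upward at $-L$ and $0$, and has $\xi'\ge-\beta$ elsewhere. It follows that $e^t\xi(t)$ is nondecreasing. Also $0<a\le\beta$, and (\ref{eq:env}) holds by the definition of $\xi$. This proves truthfulness and the bounds on $q_i$ and $U_i$.

Next, $\int_0^\infty dz/(\gamma+z^2/2)=\pi/\sqrt{2\gamma}=\ell$. The ranges $[0,2\gamma]$ and $[\beta,\infty)$ contribute at most $2$ and $2/\beta$. With (\ref{eq:param}), this gives
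\[
1<\ell-2-2/\beta\le L\le\ell,\qquad n(1+L)^2e^{-L}\le\frac{e^2}{(1+\ell)^2}\le2\gamma.
\]

Let user $1$ be a largest user. Then $t_1\ge0$, and every other user has $t_i=\ln(g_i/g_1)\le-t_1$. Let $G_0$ be the sum of $g_i$ over the users with $t_i<-L$. Since $(1+t)^2e^{-t}$ decreases for $t\ge1$,
\[
G_0\le ng_1e^{-\max(t_1,L)}\le\frac{n(1+L)^2e^{-L}g_1}{(1+t_1)^2}\le\frac{2\gamma g_1}{(1+t_1)^2}.
\]
The three bounds on $d$ now give the profit guarantee:
\begin{equation}\label{eq:sumd}
\sum_ig_id(t_i)\ge\frac{\gamma g_1}{(1+t_1)^2}+\gamma(G-g_1)-\Big(\gamma+\frac14\Big)G_0\ge\gamma(G-g_{\max}).
\end{equation}
In particular, $\Gamma_n\ge\pi^2/(2\ell^2)$.

\subsection{The Matching Upper Bound}

Let $\Lambda=\ln n$ and $c=\Lambda^{3/4}$. Define
\[
\psi(\theta)=\begin{cases}1+c\sin\dfrac{\pi\theta}{2\Lambda},&0\le\theta\le\Lambda,\\[6pt](1+c)e^{-(\theta-\Lambda)/\Lambda^2},&\theta>\Lambda.\end{cases}
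\]
Then $|\psi'/\psi|=O(\Lambda^{-1/4})$ uniformly. For large $n$, the function $S=e^{-\theta}\psi^2$ is therefore a survival function with positive density $\varphi=e^{-\theta}(\psi^2-2\psi\psi')$. Draw the $\theta_i$ independently from it. The mean of $g=e^\theta$ is finite, and
\[
\mu=1-\frac S\varphi=\frac{-2\psi'}{\psi-2\psi'}
\]
tends to zero uniformly.

We have $\int_0^\Lambda\psi'^2=\pi^2c^2/(8\Lambda)$ and $\int_\Lambda^\infty\psi'^2=O(c^2/\Lambda^2)$. Hence
\begin{equation}\label{eq:moments}
\E[g\mu]=-\int_0^\infty2\psi\psi'\,d\theta=1,\qquad\E[g\mu^2]=(4+o(1))\int_0^\infty\psi'^2\,d\theta=(1+o(1))\frac{\pi^2c^2}{2\Lambda}.
\end{equation}
Since $c^2/\Lambda\to\infty$, Lemma \ref{lem:virtual} shows that every truthful mechanism satisfies
\begin{equation}\label{eq:gainupper}
\E[R/\rho-G]\le n\,\E[g(e^\mu-1)]=(1+o(1))\frac{n\pi^2c^2}{4\Lambda}.
\end{equation}

If $\theta_i\le\Lambda$ and some other $\theta_j$ exceeds $\Lambda$, then user $i$ is not the largest. Because $S(\Lambda)=(1+c)^2/n$, the second event has probability $1-o(1)$. By independence,
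\begin{equation}\label{eq:mass}
\E[G-g_{\max}]\ge(1-o(1))\,n\int_0^\Lambda(\psi^2-2\psi\psi')\,d\theta=(1-o(1))\frac{nc^2\Lambda}2.
\end{equation}
Dividing (\ref{eq:gainupper}) by (\ref{eq:mass}) gives $\Gamma_n\le(1+o(1))\pi^2/(2\Lambda^2)$.\hfill\rule{2mm}{2mm}

\section{Proof of Theorem \ref{thm:learn}}\label{app:learn}

\subsection{Truthfulness and Revenue per Unit}

All prices are positive, so both integrals in (\ref{eq:learn}) are at most $eg_i$. The distribution of $p_i(y)$ does not depend on $g_i$. Hence $U_i$ is nonnegative and convex in $\ln g_i$, with subgradient $q_i$. Lemma \ref{lem:reduce} supplies a deterministic truthful mechanism.

Define the revenue from unit $y$ by
\[
J(y)=\sum_i\E\big[p_i(y)\mathbf 1\{v_i(y)\ge p_i(y)\}\big].
\]
The function $v_i$ is decreasing. Among all $[0,1]$-valued weights of total mass $q_i$, its integral is therefore largest for the indicator of $(0,q_i]$. Thus $W(q_i,g_i)\ge\int v_i\Pr[v_i\ge p_i]\,dy$, and
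\begin{equation}\label{eq:J}
R(\bg)\ge\rho\int_0^\infty J(y)\,dy.
\end{equation}

Let $J^0$ be the revenue per unit when only default prices are used. At those prices user $i$ buys exactly the units in $(0,q_i^0]$. Its payoff integral is
\[
\int_0^\infty\Big(\ln\frac{g_i}{z_i(y)}\Big)_+dy=\int_0^{g_i}q_i^0(z,\bg_{-i})\frac{dz}z,
\]
which is the anchored $U_i$. Theorem \ref{thm:sharp} therefore gives
\begin{equation}\label{eq:J0}
\int_0^\infty J^0(y)\,dy\ge G+\gamma(G-g_{\max}).
\end{equation}

Fix $y$, and write
\[
N=\#\{j:v_j>0\},\qquad A(p)=p\,\#\{j:v_j\ge p\},\qquad F=\max_{0\le p\le P}A(p)\le PN.
\]
Only users with $v_i>0$ can buy, and all of them have $N_i=N$. So $J=J^0$ when $N<m$.

Suppose that $N\ge m$. Put $\eta=N^{-1/2}$, and let $\nu(p)=e^{\eta A(p)}/Z$ be the corresponding probability distribution on the price grid. Removing one user lowers each $A(p)$ by an amount between $0$ and $P$. Each potential buyer therefore faces the price $p$ with probability at least $e^{-\eta P}\nu(p)$. Hence
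\[
J\ge e^{-\eta P}\sum_p\nu(p)A(p)\ge\sum_p\nu(p)A(p)-P^2\sqrt N.
\]
The quantity $\eta\sum_p\nu(p)A(p)$ equals $\ln Z$ minus the entropy of $\nu$, and that entropy is at most $\ln(nP)$. Rounding a price down to a multiple of $1/n$ loses at most $N/n\le1$, so $\ln Z\ge\eta(F-1)$. We obtain
\begin{equation}\label{eq:gibbs}
J\ge F-(D-2)\sqrt N\qquad\text{when }N\ge m.
\end{equation}

\subsection{Proof of (i)}

All users other than a fixed largest user have the same anchor $g_{\max}$, and hence the same default price. Default prices are at most $2\le P$. It follows that $J^0\le F+2$. When $N\ge m$, inequality (\ref{eq:gibbs}) gives $J\ge J^0-D\sqrt N$. Since $m\ge2$, for every $y$ we have
\[
J\ge J^0-\frac{2D}{\sqrt m}(N-1)_+ .
\]
Now $N(y)=\#\{j:eg_j>y\}$, so $\int(N-1)_+\,dy=e(G-g_{\max})$. Combining (\ref{eq:J}), (\ref{eq:J0}), and $2eD/\sqrt m=\gamma/\ell$ proves (i).

\subsection{Proof of (ii)}

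Let $F_\infty(y)=\max_{p\ge0}A(p)$. We first bound the profit of a common menu. The users' choices satisfy $U_k\ge0$ and $U_k\ge U_j+q_j\ln(g_k/g_j)$ for all $j,k$. We can therefore order the users so that both $g_k$ and $q_k$ are nondecreasing.

Put $\Pi_k=W(q_k,g_k)-U_k$ and $q_0=\Pi_0=0$. The same inequalities give $\Pi_k\le\Pi_{k-1}+\int_{q_{k-1}}^{q_k}v_k(y)\,dy$. At least $n-k+1$ users value unit $y$ at $v_k(y)$ or more. Hence
\begin{equation}\label{eq:menu}
\sum_k\Pi_k\le\sum_k(n-k+1)\int_{q_{k-1}}^{q_k}v_k(y)\,dy\le\int_0^\infty F_\infty(y)\,dy.
\end{equation}
By (\ref{eq:profit}), $\OPT(\bg)\le\rho\int F_\infty$.

Let $D'=\max\{D,P\sqrt m\}=O(\ln^6n)$. Then $F-J\le D'\sqrt N$ for every $y$, by (\ref{eq:gibbs}) when $N\ge m$ and by $F\le PN$ otherwise. Also $F_\infty\le F+\sum_j(v_j-P)_+$. So
\begin{equation}\label{eq:gap}
F_\infty-J\le D'\sqrt N+\sum_j(v_j-P)_+ .
\end{equation}
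The function $N$ has integral $eG$ and vanishes beyond $eg_{\max}$. By the Cauchy--Schwarz inequality, $\int\sqrt N\,dy\le e\sqrt{g_{\max}G}$. The last term of (\ref{eq:gap}) has integral $e^{1-P}G\le G/n\le\sqrt{g_{\max}G}$. This proves (ii).

\subsection{Proof of (iii)}

Consider a Bayesian incentive compatible, interim individually rational mechanism. Let $\bar q_i(g_i)$ and $\bar U_i(g_i)$ be the conditional means of $q_i$ and $U_i$ given $g_i$. By (\ref{eq:profit}) and concavity, the expected profit is at most
\[
\rho\sum_i\E\big[W(\bar q_i(g_i),g_i)-\bar U_i(g_i)\big].
\]
For each fixed $i$, apply the rule $(\bar q_i,\bar U_i)$ to all $n$ users. The interim constraints are exactly the inequalities used to derive (\ref{eq:menu}). Since the users are identically distributed, the $i$-th summand is at most $\frac1n\E\int F_\infty$. The Bayesian optimum is thus at most $\rho\,\E\int F_\infty$.

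For the learning mechanism, (\ref{eq:gap}) and $F_\infty\le\sum_j(v_j)_+$ give
\[
\frac1n\E[F_\infty(y)-J(y)]\le\min\Big\{\E\,v_1(y)_+,\ \frac{D'}{\sqrt n}+\E(v_1(y)-P)_+\Big\}.
\]
The second expression tends to zero for each $y$. The first has the finite integral $e\,\E g_1$. By dominated convergence and (\ref{eq:J}), the Bayesian optimum exceeds $\E R$ by $o(n)$. Since $\E R\ge\rho n\,\E g_1$, the ratio tends to one.\hfill\rule{2mm}{2mm}

\section{Proof of Theorem \ref{thm:robust}}\label{app:robust}

In both settings, $s$ is continuous, nonnegative, and nondecreasing. Near $x^*$ we have $s'=-xf''$, and
\[
r(x^*)-\lambda x^*=-x^{*2}f''(x^*)>0.
\]
So $s'(x^*)>0$ and $s^*:=\E s(x^*)>0$. These identities also give the formula for $\tau$ when $x^*$ is constant. We will use that $\partial_g[gf(w/g)]=s(w/g)$.

\subsection{Upper Bounds}

Define
\[
\Delta(x)=r(x^*)-\lambda x^*-r(x)+\lambda x\ge0,\qquad\Psi(\mu)=\E\sup_{x\ge0}\big[r(x)-\lambda x+\mu s(x)\big].
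\]
For each $\delta>0$ there is $c_\delta>0$, independent of $\alpha$, such that $\Delta(x)\ge c_\delta(1+s(x))$ whenever $|x-x^*|\ge\delta$. For general SNR, this holds because $s\le1$, the function $r(x)-\lambda x$ is strictly unimodal, and $x^*$ lies in the compact interval $[x_l,x_0]$. For regular demand, it holds because the maximizer is unique, $\Delta$ grows at least linearly, and $s\le f$ grows at most linearly.

As $\mu\to0$, the supremum defining $\Psi$ is therefore attained uniformly near $x^*$. Taylor's theorem gives
\begin{equation}\label{eq:Psi}
\Psi(\mu)=\rho+s^*\mu+\tfrac12\rho\tau_+\mu^2+o(\mu^2).
\end{equation}
Also $\Psi(1)=\E\sup_x[f(x)-\lambda x]$ is finite.

In a truthful mechanism, let $Y_i$ be user $i$'s expected payoff, and let $x_i=w_i/g_i$. A user with $g'>g_i$ can report $g_i$, so
\[
Y_i(g')-Y_i(g_i)\ge(g'-g_i)\,\E s(w_i/g').
\]
Thus $Y_i$ is nondecreasing. By monotone convergence, its lower right derivative is everywhere at least $\E s(x_i)$. Its increments are therefore at least the integrals of $\E s(x_i)$. By Lemma \ref{lem:cost},
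\begin{equation}\label{eq:genprofit}
R(\bg)\le\sum_i\Big(g_i\,\E[r(x_i)+s(x_i)-\lambda x_i]-Y_i\Big).
\end{equation}

For a prior as in Lemma \ref{lem:virtual}, Tonelli's theorem gives $\E Y_i\ge\E[g_i(1-\mu)s(x_i)]$. Hence $\E R\le n\,\E[g\Psi(\mu)]$. The Pareto priors prove part (i) of Theorem \ref{thm:one}. For the prior of Appendix \ref{app:sharp}, equations (\ref{eq:moments}) and (\ref{eq:Psi}) give
\[
\E[R/\rho-G]\le(\tau_++o(1))\frac{n\pi^2c^2}{4\Lambda}.
\]
Dividing by (\ref{eq:mass}) proves the upper bound on $\Gamma_n$.

\subsection{One User}

Suppose that $R(g)\ge\rho g$ for all $g$. Regard $u=Y/g$ and $\sigma=\E s(x)$ as functions of $\theta=\ln g$. By (\ref{eq:genprofit}),
\[
\sigma-u\ge\E\Delta(x)\ge0,\qquad0\le u\le\Psi(1).
\]
The bound on the increments of $Y$ gives $du\ge(\sigma-u)\,d\theta$ as measures. So $u$ is nondecreasing and $\sigma-u$ is integrable. Along some sequences tending to $+\infty$ and to $-\infty$, both $\sigma-u$ and $\E\Delta(x)$ tend to zero.

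By (\ref{eq:Psi}), $\mu(\sigma-s^*)\le\E\Delta(x)+O(\mu^2)$ for small $\mu$ of either sign. Hence $\sigma\to s^*$ along both sequences, and $u\equiv s^*$. The derivative bound then gives $\sigma\le s^*$ at every $g$. Therefore $\E\Delta(x)=0$, and $x=x^*$ almost surely.

\subsection{Lower Bound}

Let $\bar s(k)=\E s(kx^*)$ and $\bar r(k)=\E[r(kx^*)-\lambda kx^*]$. Both are $C^2$ near $k=1$, with
\[
\bar r(1)=\rho,\qquad\bar r'(1)=0,\qquad\bar s'(1)>0,\qquad\bar s'(1)^2/|\bar r''(1)|=\rho\tau_- .
\]
Fix $0<\varepsilon<\rho\tau_-$. For $k$ near $1$,
\begin{equation}\label{eq:ray}
\bar r(k)\ge\rho-\frac{(\bar s(k)-s^*)^2}{2\varepsilon}.
\end{equation}

Take $a$, $\xi$, and $t_i$ from Section \ref{sec:anchor}, with $\beta$ small and independent of $n$. Define $k(t)$ near $1$ by $\bar s(k(t))=s^*+\varepsilon(\xi(t)-1)$. Allocate $w_i=q_ix^*$ with $q_i=g_ik(t_i)$, and set payments so that
\[
Y_i=g_i\big(s^*-\varepsilon a(t_i)\big).
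\]
Recall that $|\xi-1|\le\beta$, $\xi'\ge-\beta$, and $\xi$ jumps only upward. For small enough $\beta$, it follows that (\ref{eq:ray}) applies, $Y_i\ge0$, $k\ge1/2$, and $k'\ge-1/2$ between upward jumps. So $q_i$ is nondecreasing in $g_i$. Moreover, $\partial Y_i/\partial g_i=\bar s(q_i/g_i)$ almost everywhere.

A user with characteristic $g$ who reports $g'$ obtains
\[
Y_i(g')+\int_{g'}^g\bar s\Big(\frac{q_i(g')}z\Big)dz\le Y_i(g')+\int_{g'}^g\bar s\Big(\frac{q_i(z)}z\Big)dz=Y_i(g),
\]
for either order of $g$ and $g'$. The mechanism is therefore truthful. By Lemma \ref{lem:cost}, (\ref{eq:ray}), (\ref{eq:K}), and (\ref{eq:sumd}),
\[
R(\bg)=\sum_ig_i\big[\bar r(k(t_i))-\varepsilon a'(t_i)\big]\ge\rho G+\varepsilon\sum_ig_id(t_i)\ge\rho G+\varepsilon\gamma(G-g_{\max}).
\]
Thus $\Gamma_n\ge(\varepsilon/\rho)\pi^2/(2\ell^2)>0$ for every $n\ge2$. Let $n\to\infty$ and then $\varepsilon\uparrow\rho\tau_-$.\hfill\rule{2mm}{2mm}

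\end{document}
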